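# Canonical Decomposition Theorems for 2-matchings without Prescribed Triangles and Squares in General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simple 2-matching is square-free if it contains no cycle of length four. For bipartite graphs, Takazawa described the maximum square-free 2-matchings by a decomposition in the style of Dulmage–Mendelsohn and Edmonds–Gallai.

We remove the assumption of bipartiteness, and allow an arbitrary family of triangles and squares to be forbidden. Every finite simple graph has a canonical vertex partition $(D,A,C)$ and a canonical family of edge-disjoint subgraphs, called pieces. Each piece has at most four vertices or is a copy of $K_{2,n}$, possibly with one extra edge. After deleting $A$ and shrinking the pieces, $D$ falls apart into isolated vertices and factor-critical components, and $C$ has a factor. We prove that the pieces do not depend on the order of shrinking, characterize $A$ by an extremal property, and give a necessary and sufficient description of the maximum solutions.

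## 1 Introduction

Let $G=(V,E)$ be a finite simple graph and $\mathcal K$ a family of triangles and squares (cycles of length four) in $G$. A *$\mathcal K$-free 2-matching* is a set of edges that meets each vertex at most twice and contains no member of $\mathcal K$. The standard choices of $\mathcal K$ are all triangles, all squares, and all cycles of length at most four. Each gives a relaxation of the Hamilton cycle problem.

Forbidding all cycles of length at most five makes the maximization problem NP-hard (see [3]). For triangles alone, Hartvigsen [10] gave a polynomial algorithm and a min-max theorem. For squares in bipartite graphs, min-max theorems and algorithms are due to Király [12], Frank [7], Hartvigsen [9] and Pap [18]. For arbitrary $\mathcal K$ in general graphs, Noguchi and Terao [17] recently gave an approximation scheme. Iwamasa, Kobayashi and Takazawa [11] gave an exact polynomial algorithm when the members of $\mathcal K$ are edge-disjoint.

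A decomposition theorem gives one canonical structure that describes all optimal solutions. The models are the theorems of Dulmage and Mendelsohn [5] and of Edmonds and Gallai [6, 8]. For degree-constrained subgraphs without forbidden cycles, see Lovász [15] and Kita [13]. The work closest to ours is that of Takazawa [19], who proved such theorems for square-free 2-matchings in bipartite graphs. He later extended them to prescribed Hamilton-laceable vertex sets [20], again in bipartite graphs. We know of no such decomposition for square-free 2-matchings in nonbipartite graphs.

One structural fact is available in all graphs: the degree sequences of $\mathcal K$-free 2-matchings form a jump system [2]. Cunningham [4] proved this for triangles and conjectured it for cycles of length at most four. Kobayashi, Szabó and Takazawa [14] proved the conjecture.

In this paper we extend the decomposition of [19] to every simple graph and every family $\mathcal K$ of triangles and squares (Theorems 11–13). The bipartite decomposition is read off from an alternating-path algorithm, and the subgraphs it shrinks are disjoint edges and squares. In general graphs the subgraphs to be shrunk may share vertices and may be arbitrarily large, and shrinking one can make another eligible. We identify these subgraphs and prove that every order of shrinking produces the same family. The results are structural: we give no algorithm, and we do not treat the longer cycles covered by [20].

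Our only external tool is the jump system theorem. The shrinking operation is modelled on that of [9, 19]. Lemma 4 adapts Gallai's lemma, and the study of degree-constrained subgraphs through jump systems follows Lovász [16].

Section 2 recalls the bipartite theorem and collects consequences of the jump system property. Section 3 introduces pieces and their shrinking. Section 4 contains the decomposition theorems and compares them with the bipartite case.

## 2 Bipartite decomposition and jump systems

Every graph $G=(V,E)$ below is simple and carries capacities $b\in\{1,2\}^V$ and a family $\mathcal K$ of triangles and squares, called *forbidden cycles*. Subgraphs inherit both. We write $E[U]$ for the set of edges spanned by $U$, $\Gamma(U)$ for the set of neighbours of $U$, and $\chi_U,\chi_v$ for characteristic vectors.

A *$b$-matching* is an edge set $M$ with $\deg_M\le b$. It is a *solution* if it contains no forbidden cycle. Let $\nu(G)$ be the maximum size of a solution and $J(G)$ the set of degree vectors of solutions. Degree vectors in subgraphs are extended by zeros, and the *size* of a vector is half the sum of its entries.

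The *deficiency* of $M$ at $v$ is $b_v-\deg_M(v)$, and deficiencies are summed over sets. The vertex $v$ is *deficient* if its deficiency is positive, *saturated* if it is zero, and *exposed* if $\deg_M(v)=0$. Let $D(G)$ be the set of vertices that are deficient in some maximum solution.

We call $G$ *loose* if $D(G)=V$, and *factor-critical* if $b-\chi_v\in J(G)$ for every $v$. An edge is *admissible* if it lies in some maximum solution. A set $X\subseteq V$ is a *barrier* if the trivial bound $\nu(G)\le b(X)+\nu(G-X)$ holds with equality.

In this language, the bipartite decomposition reads as follows.

**Theorem 1** (Takazawa [19]). *Let $G=(V^+,V^-;E)$ be bipartite, let $b\equiv2$, and let $\mathcal K$ consist of all squares. Put $D=D(G)$. There is a partition of $V\setminus D$ into $A$ and $C$ with the following properties.*

(i) *The components of $G[D]$, and of the graph of edges between $D$ and $C$, are vertices, edges and squares.*

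(ii) *A maximum solution contains each of these edges and three edges of each of these squares. It has two edges from each vertex of $A$ to $D$, and it induces a factor on $C$ after shrinking.*

(iii) *All edges between $D$ and $A$ are admissible. After shrinking, the neighbours in $D$ of a nonempty $X\subseteq A$ have total capacity greater than $2|X|$.*

(iv) *Both $A\cup(C\cap V^+)$ and $A\cup(C\cap V^-)$ are barriers.*

A *step from $x$ toward $y$* is a vector $s=\pm\chi_v$ with $\|x+s-y\|_1<\|x-y\|_1$. The following is [14, Proposition 3.1], in the form stated for arbitrary families in [11, Theorem 2.3].

**Theorem 2** ([14, 11]). *Let $x,y\in J(G)$ and let $s$ be a step from $x$ toward $y$. Then there is a step $t$ from $x+s$ toward $y$ with $x+s+t\in J(G)$.*

Part (i) of the next lemma is the known local optimality criterion for jump systems (cf. [1]).

**Lemma 3.** *Let $x\in J=J(G)$.*

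(i) *If $x$ does not maximize a linear function $c$ on $J$, then $x+s+t\in J$ for some signed unit vectors $s,t$ with $c(s+t)>0$.*

(ii) *If $x$ has maximum size and saturates $v\in D(G)$, then $x-\chi_v+\chi_u\in J$ for some $u\ne v$.*

(iii) *Let $\varepsilon=\pm1$, and let $T_1,\dots,T_k$ be disjoint vertex sets such that $x+\varepsilon(\chi_u+\chi_v)\notin J$ whenever $u,v$ lie in different sets. For each $i$, let $z_i$ be a sum of two unit vectors supported in $T_i$, with $x+\varepsilon z_i\in J$. Then $x+\varepsilon\sum_i z_i\in J$.*

*Proof.* (i) Choose $y\in J$ with $c(y)>c(x)$ nearest to $x$. Choose a step $s$ from $x$ toward $y$ with $c(s)$ largest, and take $t$ from Theorem 2. Applied to $y$, $x$ and the step $-t$, the same theorem gives $y-t-s'\in J$, where $s'$ is a step from $x$ toward $y$. If $c(s+t)\le0$, then $c(y-t-s')\ge c(y)$, contrary to the choice of $y$.

(ii) Apply (i) to $c(y)=2y(V)-y(v)$.

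(iii) Use induction on $k$. Put $z=z_1+\dots+z_{k-1}$ and write $z_k=\chi_u+\chi_v$. Apply Theorem 2 from $x+\varepsilon z$ toward $x+\varepsilon z_k$ with first step $\varepsilon\chi_u$. Either we are done, or $x+\varepsilon(z+\chi_u-\chi_p)\in J$ for some $p$ in the support of $z$. In the latter case, move from $x$ toward this vector with first step $\varepsilon\chi_u$. This gives $x+\varepsilon(\chi_u+\chi_q)\in J$ with $q$ in the support of $z$, a contradiction. □

Let $S$ be the vertex set of an edge or of a forbidden cycle, with $b\equiv2$ on $S$. Adding a Hamilton path of $G[S]$ to a solution of $G-S$ shows that $\nu(G-S)\le\nu(G)-|S|+1$. We call $S$ a *critical set* if equality holds.

**Lemma 4.** (i) *If two adjacent vertices are deficient in a maximum solution $M$, they are the ends of a path component of $M$ whose vertex set is critical. In particular, a deficient vertex has at most one deficient neighbour, and an exposed vertex has none.*

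(ii) *If $G$ is loose and has no critical set, then each component of $G$ is factor-critical or is an isolated vertex of capacity two.*

*Proof.* (i) The edge joining the two vertices is either a component of $M$, or closes a forbidden cycle when added to $M$. Deleting the corresponding component from $M$ shows that its vertex set is critical.

(ii) Let $K$ be a component with an edge. As $G$ is loose, it suffices to show that every maximum solution has deficiency at most one on $K$. Otherwise choose a maximum vector $x$ and $u,v\in K$ with $x\le b-\chi_u-\chi_v$, such that the distance from $u$ to $v$ is least.

Let $z$ be a neighbour of $u$, lying on a shortest path to $v$ if $u\neq v$. By (i), $z$ is saturated. Lemma 3(ii) gives a maximum solution in which $z$ is deficient and so is $u$, or else $u\ne v$ and so is $v$. The first case contradicts (i), and the second contradicts the choice of $u,v$. □

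## 3 Pieces and their shrinking

### 3.1 Pieces and optimality criteria

A *book* consists of two *spine* vertices, adjacent or not, and at least three pairwise nonadjacent *pages*, each adjacent to both spine vertices.

A *piece* $P$ of $G$ consists of a set $U_P$ of vertices of capacity two, a nonempty subset of *tips*, and a partition of the rest of $U_P$ into *ports*. It must have one of the following two types.

- **(P1)** All ports are single vertices. The set $U_P$ is the vertex set of an edge or of a forbidden cycle, or it induces a book in which at most one page is a tip. Every cycle of $G[U_P]$ through all tips is forbidden.
- **(P2)** The set $U_P$ is the vertex set of a forbidden square $apcq$ with $ac\notin E$. The tips are $a$ and $c$, and the only port is the *double port* $\{p,q\}$.

Put $E_P=E[U_P]$ and $r_P=|U_P|-1$. To *shrink* $P$, delete $E_P$ and replace each port by one vertex of capacity one, discarding parallel copies of edges. The resulting graph is $G/P$. Its *terminals* are the tips and the new vertices, and we call the latter ports as well.

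No cycle of a solution passes through a vertex of capacity one. We can therefore regard the solutions of $G/P$ as the solutions of $G$ that avoid $E_P$ and have at most one edge at each port.

For a $b$-matching $M$ and a port $\pi$, let $d_M(\pi)$ be the number of edges of $M\setminus E_P$ that meet $\pi$. Define
$$\mathrm{ex}_M(\pi)=\max\{0,d_M(\pi)-1\},\qquad m_P(M)=|M\cap E_P|+\sum_\pi \mathrm{ex}_M(\pi).$$
We call $\mathrm{ex}_M(\pi)$ the *excess* of $\pi$. We say that $M$ is *tight on $P$* if $M\cap E_P$ contains no forbidden cycle and $m_P(M)=r_P$.

**Lemma 5.** *Let $M$ be a $b$-matching such that $F=M\cap E_P$ contains no forbidden cycle. Then $m_P(M)\le r_P$. If $M$ is tight on $P$, the following hold.*

(i) *The deficiency of $M$ on a port $\pi$ is at most $\max\{0,1-d_M(\pi)\}$.*

(ii) *Let $Z$ be the union of the ports of positive excess. Suppose that $P$ has type* (P1) *or that $Z=\emptyset$. Then the graph $(U_P\setminus Z,F)$ has exactly one path component, possibly a single vertex. If this path has an edge, it is the only component.*

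*Proof.* In $G[U_P]$, no cycle is vertex-disjoint from an edge.

For type (P1), no edge of $F$ meets $Z$, and $m_P(M)=|F|+|Z|$. If $m_P(M)>r_P$, then $F$ is a 2-factor on $U_P\setminus Z$. It is then a single cycle through all tips, hence forbidden. This proves the inequality, and (ii) follows by counting edges. If $M$ is tight and a port $v\notin Z$ meets no edge of $F$, then $F$ is a 2-factor on $U_P\setminus(Z\cup\{v\})$, which is impossible for the same reason. This gives (i).

For type (P2), we have $|F|\le3$, and every edge of $F$ meets the port $\pi$. Hence $d_M(\pi)\le4-|F|$ and $\mathrm{ex}_M(\pi)\le 3-|F|$. If $M$ is tight, its deficiency on $\pi$ is at most $4-|F|-d_M(\pi)=1+\mathrm{ex}_M(\pi)-d_M(\pi)$, which is (i). If also $Z=\emptyset$, then $|F|=3$, which gives (ii). □

To *trim* a solution $M$ at $P$, delete $M\cap E_P$ and $\mathrm{ex}_M(\pi)$ further edges at each port $\pi$. The result is a solution of $G/P$, and at most $r_P$ edges are lost. Thus
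$$\nu(G)\le\nu(G/P)+r_P.\tag{1}$$

### 3.2 Critical pieces

An edge set *fills* a port $\pi$ of $P$ if its degree vector on $U_P$ is $2\chi_v$ when $\pi=\{v\}$, or $\chi_p+\chi_q$ when $\pi=\{p,q\}$. A piece $P$ is *critical* if it satisfies the following two conditions.

- **(C1)** $\nu(G/P)=\nu(G-U_P)=\nu(G)-r_P$.
- **(C2)** Each port is filled by some solution of $G-E_P$ of size $\nu(G/P)+1$.

**Proposition 6.** *If $G$ has a critical set, then it has a critical piece. Conversely, if $P$ is a critical piece, then $U_P$ is a union of critical sets that all span a common edge.*

*Proof.* Write $\nu=\nu(G)$. Let $U\subseteq V$, and let $x\in J(G-U)$ have size $\nu-|U|+1$. A pair $uv$ of vertices is a *link* for $(U,x)$ if $x+\chi_u+\chi_v\in J(G-E[U])$. A link with $u=v$ is a *loop*.

*Step 1: only loops.* Suppose that $b\equiv2$ on $U$, and that $U$ is a critical set or induces a book with at most one loopless page. Suppose also that every link is a loop at a vertex of $U$. We show that taking the loopless vertices as tips gives a critical piece of type (P1).

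By Lemma 3(iii), $x+2\chi_Y\in J(G-E[U])$ for every set $Y$ of ports. If there were no tip, $Y=U$ would give a solution of size $\nu+1$. If a cycle $Q$ of $G[U]$ through all tips were not forbidden, we would get such a solution by taking $Y=U\setminus V(Q)$ and adding $Q$. So we have a piece $P$. By Lemma 3(i), $x$ is maximum in $G/P$, which gives (C1). The loops give (C2).

*Step 2: maximal critical sets.* Let $U$ be an inclusionwise maximal critical set, and let $x$ be a maximum vector of $G-U$. Every link $uv$ has an end in $U$, say $u$. We claim that $v\in U$, and that no Hamilton path of $G[U]$ has ends $u$ and $v$.

Otherwise, take a Hamilton path of $G[U]$ that starts at $u$, and ends at $v$ if $v\in U$. Add it to a solution realizing the link. We get a $b$-matching with $\nu+1$ edges, so there is a forbidden cycle, and this cycle contains the whole path. Its vertex set is critical and properly contains $U$, a contradiction.

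If all links are loops, Step 1 applies. So let $pq$ be a link with $p\ne q$. By the claim, $U$ is the vertex set of a forbidden square $apcq$ with $ac\notin E$, and the only other link that could fail to be a loop is $ac$.

Suppose that $ac$ is a link. Lemma 3(iii) gives a solution $N$ of $G-E[U]$ with degree vector $x+\chi_U$. Both $N\cup\{ap,cq\}$ and $N\cup\{aq,cp\}$ have $\nu+1$ edges, so both contain forbidden cycles. A cycle using both added edges has length at least six. Hence one path component of $N$ has ends $\{a,p\}$ or $\{c,q\}$, and one has ends $\{a,q\}$ or $\{c,p\}$. This is impossible, because these two pairs share exactly one vertex.

Thus every link other than $pq$ is a loop. If neither $a$ nor $c$ has a loop, then the piece of type (P2) with tips $a,c$ satisfies (C1) by Lemma 3(i), and the link $pq$ gives (C2). We may therefore assume that $c$ has a loop.

*Step 3: growing a book.* Put $J_0=J(G-\{a,p,q\})$ and $y=x+2\chi_c$. Then $y\in J_0$ has size $\nu-2$. Let $Z$ be the set of common neighbours $z$ of $p$ and $q$ with $y-2\chi_z\in J_0$. Note that $c\in Z$. We have the following property.

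(∗) *Every solution $N$ with degree vector $y+\chi_p+\chi_q$ and $pq\notin N$ contains $pz$ and $zq$ for some $z\in Z$.*

Indeed, $N\cup\{pa,aq\}$ has $\nu+1$ edges, so it contains a forbidden square $paqz$. Deleting $pz$ and $zq$ from $N$ shows that $z\in Z$.

By Lemma 3(iii), $y+\chi_p+\chi_q\in J(G-E[U])$. So (∗) gives an element of $Z$ other than $c$. For distinct $z,z'\in Z$ we have $y-\chi_z-\chi_{z'}\notin J_0$, since adding the path $zpaqz'$ would give a solution of size $\nu+1$. By Lemma 3(iii), $y-2\chi_Y\in J_0$ for all $Y\subseteq Z$.

For $z\in Z$ put $S_z=\{a,p,z,q\}$. The vector $y-2\chi_z\in J(G-S_z)$ has size $\nu-3$. Hence the square $apzq$ is forbidden and $S_z$ is a maximal critical set. Moreover, $pq$ is a link for $(S_z,y-2\chi_z)$: choose $z'\in Z\setminus\{z\}$ and add $pz',z'q$ to a solution with degree vector $y-2\chi_z-2\chi_{z'}$. By Step 2, $az\notin E$, and every link for $(S_z,y-2\chi_z)$ at $a$ or $z$ is a loop.

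Let $U'=\{a,p,q\}\cup Z$ and $x'=y-2\chi_Z$. Then $x'\in J(G-U')$ has size $\nu-|U'|+1$. Let $E'$ be the set of edges of $G[U']$ that meet $\{p,q\}$. We claim that
$$y'=x'+\chi_u+\chi_v\in J(G-E')\quad\text{implies}\quad u=v\in U'.$$
Suppose not. We apply Theorem 2 in $G-E'$, in two cases.

*Case 1: one of $u,v$, say $u$, lies in $\{a\}\cup Z$.* Then $v\ne u$. Choose $c'\in Z$ and $u'$ with $\{u,u'\}=\{a,c'\}$. Move from $y-2\chi_{c'}$ toward $y'$ with first step $\chi_u$. The second step is $\chi_v$, or $-\chi_z$ with $z\in Z\setminus\{c'\}$. The former makes $uv$ a link for $(S_{c'},y-2\chi_{c'})$, which was excluded above. In the latter case, adding the path $upu'qz$ gives a solution of size $\nu+1$.

*Case 2: $u,v\notin\{a\}\cup Z$.* Move from $y$ toward $y'$ with first step $\chi_u$.

Suppose that the second step is $-\chi_z$ with $z\in Z$. By the symmetry between $p$ and $q$, assume that $u\neq p$, and add the path $zpaq$. As $qz\in E'$, no forbidden cycle arises, and we get a solution of size $\nu+1$.

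Suppose that the second step is $\chi_v$. Adding the path $paq$ gives a $b$-matching of size $\nu+1$, which must have a forbidden cycle through this path. Hence $\{u,v\}=\{p,q\}$. By (∗), the solution of $G-E'$ contains an edge of $E'$, a contradiction.

This proves the claim. It follows that no two vertices of $\{a\}\cup Z$ are adjacent, since such an edge could be added to a solution with degree vector $x'$. So $U'$ induces a book with edge set $E'$. Every vertex of $Z$ has a loop for $(U',x')$, and Step 1 yields a critical piece.

*Step 4: the converse.* By (C1), only books need an argument. Let $p,q$ be the spine, and let $a$ be a page such that all other pages are ports. Let $x$ be a maximum vector of $G-U_P$. By (C1), no link joins distinct vertices of $U_P$.

For a port $z$, apply (C2) and Lemma 3(i) in $G-E_P-(U_P\setminus\{z\})$. This gives a link, and by (C1) it is the loop at $z$. Now Lemma 3(iii) shows that $\nu(G-\{a,p,z,q\})\ge\nu-3$ for every page $z\ne a$. The square $apzq$ contains all tips and so is forbidden. Hence these sets are critical. They cover $U_P$, and all of them span $ap$. □

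**Lemma 7.** *Let $P$ be a critical piece of a loose graph $G$. Then $G/P$ is loose. Distinct terminals have distance at least three in $G/P$, and at least four if one of them is a tip.*

*Proof.* By (C1), some maximum vector $x$ of $G/P$ exposes all terminals. Also, maximum solutions of $G$ trim to maximum solutions of $G/P$, and vertices outside $U_P$ stay deficient. So $G/P$ is loose.

Let $s,t$ be distinct terminals. They are nonadjacent, and by Lemma 4(i) their neighbours are saturated by $x$. If they had a common neighbour $z$, Lemma 3(ii) would make $z$ deficient while leaving $s$ or $t$ exposed. This contradicts Lemma 4(i).

Now let $szz't$ be a path, where $s$ is a tip. Apply Lemma 3(ii) at $z$. Since $s$ cannot stay exposed, the result is $x-\chi_z+\chi_s$. Here $t$ is still exposed, so $z'$ is saturated. Applying the lemma at $z'$ gives, in the same way, the maximum vector $x-\chi_z-\chi_{z'}+\chi_s+\chi_t$. As $b_s=2$, the deficient vertex $z$ now has two deficient neighbours, contrary to Lemma 4(i). □

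## 4 Decomposition theorems in general graphs

### 4.1 Loose graphs

In this subsection $G$ is loose. A *shrinking sequence* is a sequence $P_1,\dots,P_m$ such that $P_i$ is a critical piece of $G_{i-1}$ and $G_m$ has no critical piece, where $G_0=G$ and $G_i=G_{i-1}/P_i$. Shrinking removes edges, so such sequences exist, and any critical piece of $G$ starts one.

Fix a shrinking sequence. Put $\mathcal P=\{P_1,\dots,P_m\}$, and let $b'$ be the capacity vector of $G_m$. Every $G_i$ is loose by Lemma 7. By Proposition 6 and Lemma 4(ii), each component of $G_m$ is an isolated vertex of capacity two or is factor-critical. We call the factor-critical components *cores*.

An edge of $G$ is *residual* if it lies in no $E_{P_i}$. For a vertex $v$ of $G_m$, let $d_M(v)$ be the number of residual edges of $M$ at $v$. By part (i) of the next lemma, this agrees with the earlier notation for ports.

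**Lemma 8.** (i) *Each $P_i$ is a piece of $G$. Its tips are isolated vertices of capacity two in $G_m$, and its ports lie in distinct cores. Two pieces share at most one vertex, and such a vertex is a tip of both.*

(ii) *A solution $M$ of $G$ is maximum if and only if it is tight on every piece and $\sum_{v\in K}|d_M(v)-b'_v|=1$ for every core $K$. In that case, $M$ has deficiency at most one on the original vertices of each core.*

(iii) *Let $\pi$ be a port in a core $K$. Some solution $N$ consisting of residual edges of $K$ fills $\pi$ and has $d_N(v)=b'_v$ at all other vertices of $K$.*

*Proof.* (i) By (C1), each maximum solution of $G_{i-1}$ is tight on $P_i$ and trims to a maximum solution of $G_i$. By Lemma 5(i), an exposed vertex of capacity two lies in no port of $P_i$, and it stays exposed after trimming.

Start with a maximum solution of $G_j$ that exposes the terminals of $P_j$, and trim it repeatedly. The tips of $P_j$ never enter a port, and we obtain a maximum solution of $G_m$ exposing all terminals of $P_j$. Such a solution has deficiency one on each core. So the tips are isolated and the ports lie in distinct cores.

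For $j<i$, the set $U_{P_i}$ contains no vertex of capacity one. Hence any vertex common to $P_j$ and $P_i$ is a tip of both. The graph $G_{i-1}[U_{P_i}]$ is a subgraph of $G_j$ of diameter at most two, so Lemma 7 allows at most one common vertex. In particular $G_{i-1}[U_{P_i}]=G[U_{P_i}]$.

(ii) Let $M_K$ be the set of residual edges of $M$ in $K$, and let $\mathrm{ex}_M(K)$ be the total excess of the ports in $K$. Then
$$|M|=\sum_{P\in\mathcal P}m_P(M)+\sum_K\bigl(|M_K|-\mathrm{ex}_M(K)\bigr),$$
$$2\bigl(|M_K|-\mathrm{ex}_M(K)\bigr)=b'(K)-\sum_{v\in K}|d_M(v)-b'_v|.$$
Each $b'(K)$ is odd, and $\nu(G)=\sum_P r_P+\sum_K(b'(K)-1)/2$ by (C1). So the equivalence follows from Lemma 5. The last statement follows from Lemma 5(i).

(iii) Let $\pi$ belong to $P_i$. Trim the solution given by (C2) at $P_{i+1},\dots,P_m$. The result consists of at least $\nu(G_m)+1$ residual edges, and it respects $b'$ except at $\pi$, where it has at most two edges. Every other core $K'$ contains at most $(b'(K')-1)/2$ of these edges. So $K$ contains at least $(b'(K)+1)/2$ of them, which forces the stated degrees. □

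By (i), the pieces can be shrunk in any order. Applying (1) along any order shows that
$$\nu(G/\mathcal Q)=\nu(G)-\sum_{P\in\mathcal Q}r_P\qquad(\mathcal Q\subseteq\mathcal P).\tag{2}$$

The next lemma shows that short cycles are local, so that solutions can be modified one core at a time.

**Lemma 9.** *Let $M$ be a $b$-matching which, for each $P\in\mathcal P$, is tight on $P$ or disjoint from $E_P$. Let $Q\subseteq M$ be a cycle of length at most four. Then $Q$ lies in one piece, or consists of residual edges, or is a square $paqz$ in which $\{p,q\}$ is a double port, $a$ is a tip of its piece, and $pz,zq$ are residual.*

*Proof.* Suppose that the first two alternatives fail. Let $P=P_j$ be the first piece with an edge on $Q$, and put $F=M\cap E_P$. The parts of $Q$ outside $E_P$ give walks in $G_j$.

Let $P$ have type (P1). Each component of $Q\cap E_P$ is a path component of $F$. By Lemma 5(ii), $Q\cap E_P=F$ is a single path through all tips. The rest of $Q$ joins two distinct terminals. Its length is at most two, unless $F$ is one edge. In that case its length is at most three and one of its ends is a tip. Both cases contradict Lemma 7.

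Let $P$ have type (P2). Cut $Q$ at its vertices in $U_P$. By Lemma 7, each segment outside $E_P$ joins $p$ to $q$. So there is exactly one such segment, and $F$ has exactly one edge at each of $p,q$. Tightness gives $|F|=2$, whence $pq\notin F$. Thus $Q$ has the stated form. □

**Lemma 10.** *Every critical set $S$ of $G$ is contained in $U_P$ for some $P\in\mathcal P$ that is critical in $G$ itself.*

*Proof.* Let $N$ be a maximum solution of $G-S$, and let $R$ be a Hamilton path of $G[S]$ with adjacent ends $u,v$. Then $M=N\cup R$ is maximum, and $u,v$ are deficient. By Lemma 8(ii), they are not in a common core. So $uv\in E_P$ for some $P\in\mathcal P$.

Let $Z$ be the union of the ports of $P$ with positive excess. By Lemma 5(i), $u,v\notin Z$. In particular $Z=\emptyset$ for type (P2), where $uv$ meets the port. By Lemma 5(ii), $M\cap E_P$ is a path from $u$ to $v$ spanning $U_P\setminus Z$. It must be $R$, so $S=U_P\setminus Z$.

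For a port $\pi$ of $P$, let $K_\pi$ be its core. We have $d_N(\pi)=2$ if $\pi\subseteq Z$, and $d_N(\pi)=0$ otherwise. By Lemma 8(ii), $d_N=b'$ at all other vertices of $K_\pi$.

In each $K_\pi$, replace the residual edges of $N$ by a solution with degree vector $b'-\chi_\pi$. We obtain a set $N_0$ that avoids $U_P$ and has $|N|-|Z|=\nu(G)-r_P$ edges. For one port $\pi$ we may use the solution of Lemma 8(iii) instead. This gives a set $N_\pi$ that fills $\pi$ and has one more edge.

One adjustment is needed. At a double port $\{p,q\}$ of another piece in a modified core, the single residual edge may move from $p$ to $q$. By tightness, $N$ contains three edges of that piece. They do not include $pq$, so they form a Hamilton path of the square. We replace this path by its image under the exchange of $p$ and $q$, which preserves the degrees of the tips.

Now $N_0$ and all $N_\pi$ are $b$-matchings that avoid $E_P$ and are tight on every other piece. They have no forbidden cycle inside a piece or among the residual edges. By Lemma 9, any other forbidden cycle would be a square through a double port of another piece, with two residual edges at that port. Such a port lies in an unmodified core, so the square would lie in $N$. Hence $N_0$ and all $N_\pi$ are solutions. Together with (2), they show that $P$ satisfies (C1) and (C2) in $G$. □

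**Theorem 11.** *All shrinking sequences of a loose graph consist of the same pieces, with the same tips and ports.*

*Proof.* We first show that every critical piece $P'$ of $G$ belongs to $\mathcal P$. By Proposition 6, $U_{P'}$ is a union of critical sets spanning a common edge. By Lemmas 10 and 8(i), $U_{P'}\subseteq U_P$ for a single $P\in\mathcal P$ that is critical in $G$. Apply the same argument to $P$ and a shrinking sequence starting with $P'$. It puts $U_P$ inside a piece of that sequence, and this piece must be $P'$. Thus $U_P=U_{P'}$.

The solution given by (C2) for a port of $P'$ is too large to be a solution of $G/P$. Hence that port is contained in a port of $P$. By symmetry the ports coincide, so $P'=P$.

Write $P'=P_i$. We claim that moving $P_i$ to the front gives a shrinking sequence. Only the pieces $P_j$ with $j<i$ need checking. By (2), shrinking $P_i$ lowers each of $\nu(G_{j-1})$ and $\nu(G_j)$ by $r_{P_i}$. Trimming a maximum solution of $G_{j-1}-U_{P_j}$ at $P_i$ therefore gives (C1) for $P_j$ in $G_{j-1}/P_i$.

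Likewise, trim at $P_i$ the solution given by (C2) for a port $\pi$ of $P_j$. The result has more than $\nu(G_j/P_i)$ edges, so it still fills $\pi$. Deleting one edge at $\pi$ turns it into a solution of $G_j/P_i$, so its size is exactly $\nu(G_j/P_i)+1$. This gives (C2).

Hence any two nonempty shrinking sequences can be made to start with the same piece $P'$. The theorem follows by induction on the number of edges, applied to the loose graph $G/P'$. □

### 4.2 Arbitrary graphs

From now on, $G$ is any simple graph with $b\equiv2$, and $\mathcal K$ is any family of triangles and squares. The solutions are then the $\mathcal K$-free 2-matchings. Put $\nu=\nu(G)$ and $D=D(G)$.

Call $u,v\in V\setminus D$, possibly equal, *partners* if some solution of size $\nu-1$ has degree vector at most $b-\chi_u-\chi_v$. Define
$$C=\{u\in V\setminus D\mid u\text{ has a partner}\},\qquad A=V\setminus(D\cup C).$$

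The following theorem plays the role of the extremal property of the canonical minimizers in [19, Theorem 11].

**Theorem 12.** (i) *A set $X$ is a barrier if and only if it avoids $D$ and contains no pair of partners, equal or distinct.*

(ii) *For every barrier $X$, the set $X\cup A$ is a barrier and $D\subseteq D(G-X)$. Equality holds if and only if $X\subseteq A$.*

*In particular, $A$ is the unique maximal barrier whose deletion preserves $D$.*

*Proof.* (i) Every solution satisfies $|M|\le\deg_M(X)+\nu(G-X)$. So if $X$ is a barrier, maximum solutions saturate $X$, and solutions of size $\nu-1$ have deficiency at most one on $X$.

Conversely, suppose that $X$ satisfies the condition. Let $x$ be a maximum vector, and put $c(y)=y(V\setminus X)-y(X)$. A move in Lemma 3(i) consists of two steps, each of which raises a degree outside $X$ or lowers one in $X$. Such a move would give a larger solution, a vertex of $D$ in $X$, or partners in $X$. Hence $x$ maximizes $c$. Therefore $2\nu-4|X|=c(x)\ge2\nu(G-X)$, and $X$ is a barrier.

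(ii) By (i), $X\cup A$ is a barrier. A maximum solution of $G$ restricts to one of $G-X$, so $D\subseteq D(G-X)$.

Suppose that $u\in X\setminus A$. Then $u$ has a partner $v$, and $v\notin X$ by (i). Restrict the solution witnessing this to $G-X$. At least $\nu-1-(2|X|-1)=\nu(G-X)$ edges remain, so $v\in D(G-X)\setminus D$.

Finally, suppose that $X\subseteq A$ and $v\in D(G-X)\setminus D$. Then $x$ does not maximize $c(y)-y(v)$. Since $x$ maximizes $c$ and saturates $v$, Lemma 3(i) gives $x-\chi_v+\chi_u\in J(G)$ with $u\notin X\cup\{v\}$, or $x-\chi_v-\chi_u\in J(G)$ with $u\in X$. The first contradicts $v\notin D$, and the second contradicts $u\in A$. □

Let $G^*$ be obtained from $G-A$ by adding a vertex $w$ of capacity one, adjacent to all of $C$. Since $D(G-A)=D$, we have $\nu(G^*)=\nu(G-A)$. So $w$ and all vertices of $D$ lie in $D(G^*)$.

If $u\in C$ has partner $v$, then $v\in C$. Restrict the witnessing solution to $G-A$ and add $wv$. This gives a maximum solution of $G^*$ in which $u$ is deficient. Thus $G^*$ is loose.

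Let $\mathcal P$ be the family of pieces of $G^*$ given by Theorem 11. No piece contains $w$. Put $G'=(G-A)/\mathcal P$, with capacities $b'$, and let $D'$ and $C'$ be the images of $D$ and $C$. All these objects depend only on $G$ and $\mathcal K$.

**Theorem 13.** *For every simple graph $G$ and every family $\mathcal K$ of triangles and squares, the following statements hold.*

(i) *Two pieces share at most one vertex, and such a vertex is a tip of both. All tips lie in $D$ and are isolated in $G'$. The sets $D'$ and $C'$ partition the vertices of $G'$, and no edge of $G'$ joins them. Each component of $G'[D']$ is factor-critical (a* core*) or is an isolated vertex of capacity two. A piece has at most one port in each core and at most one in $C'$.*

(ii) *Every edge with an end in $D$ is admissible.*

(iii) (a) *For each nonempty $X\subseteq A$, some maximum solution of $G-A$ has deficiency greater than $2|X|$ on $\Gamma(X)\cap D$.*

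  (b) *$G'[C']$ has a solution in which every vertex $v$ has degree $b'_v$.*

(iv) *Let $M$ be a $\mathcal K$-free 2-matching and $N$ its restriction to $G-A$. Then $M$ is maximum if and only if all of the following hold:*

  (a) *each vertex of $A$ has two edges of $M$, both leading to $D$;*

  (b) *$N$ is tight on every piece;*

  (c) *each core has one vertex $v$ with $d_N(v)=b'_v\pm1$, and $d_N=b'$ at its other vertices;*

  (d) *$d_N=b'$ on $C'$.*

*In that case, at most one edge of $M$ joins $A$ to any given core.*

(v) *With $K$ ranging over the cores,*
$$\nu(G)=2|A|+\sum_{P\in\mathcal P}(|U_P|-1)+\frac{b'(C')}2+\sum_K\frac{b'(K)-1}2 .$$

*Proof.* We apply Section 4.1 to $G^*$. All edges at $w$ are residual, so the core $K_w$ of $G^*/\mathcal P$ that contains $w$ also contains all of $C$. For $v\in D$, some maximum solution of $G-A$ leaves $v$ deficient. It is maximum in $G^*$ and leaves $w$ deficient too. By Lemma 8(ii), $v$ is not in $K_w$.

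So the original vertices of $K_w$ are exactly those of $C\cup\{w\}$. Assertion (i) now follows from Lemma 8(i), and (iii)(b) holds because $K_w$ is factor-critical. Assertion (v) follows from (C1) and $\nu(G)=2|A|+\nu(G^*)$.

We next prove (iv). Let $M$ be maximum. Since $A$ is a barrier, exactly $2|A|$ edges of $M$ meet $A$, and $N$ is maximum in $G-A$. The other ends of these edges are deficient in $N$, so they lie in $D(G-A)=D$. This is (a). Moreover, $N$ is maximum in $G^*$ and exposes $w$. So Lemma 8(ii) gives (b), (c), (d) and the last statement.

Conversely, (b)–(d) imply by Lemma 8(ii) that $|N|=\nu(G-A)$. Then (a) gives $|M|=\nu$.

For (iii)(a), the set $\Gamma(X)\cap D$ is nonempty by (iv)(a). Take a maximum solution in which one of its vertices is deficient, and restrict it to $G-A$. The deletion of the edges at $X$ adds $2|X|$ to the deficiency on this set.

Finally we prove (ii). Let $uv$ be an edge with $u\in D$, and let $M$ be a maximum solution in which $u$ is deficient. Assume that $uv\notin M$. If $v$ lies on the path component of $M$ starting at $u$, replace the last edge of the subpath from $u$ to $v$ by $uv$. Otherwise $v$ is saturated, and we replace either edge at $v$ by $uv$. In both cases $uv$ lies on no cycle, so the result is a maximum solution. □

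We close by relating Theorem 13 to Theorem 1. Let $G$ be bipartite. Then $G'$ is bipartite too. A factor-critical bipartite graph has no edge, because a degree vector has equal sums on the two sides. Every port has a residual edge by Lemma 8(iii). Hence there are no cores, each piece has at most one port, and each piece is an edge or a square.

By (iv) and Lemma 5(ii), every maximum solution of $G-A$ contains a Hamilton path of every piece. Each tip is deficient in some such solution, so the pieces are vertex-disjoint. A square cannot have a single-vertex port either. That port would always be an end of the path, and the opposite tip would never be deficient. We thus recover Theorem 1(i), and parts (ii)–(iv) of Theorem 13 give Theorem 1(ii) and (iii).

When all squares are forbidden, our partition agrees with that of [19]. By Theorems 1(iv) and 12(i), no vertex in the set $A$ of Theorem 1 has a partner. Each vertex in the set $C$ of Theorem 1 has one: delete an edge inside $C$ from a maximum solution, and if necessary change the three edges chosen in a square.

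In nonbipartite graphs, books of every size occur. Take $K_{2,n}$ with $n\ge3$, spine $p,q$ and a distinguished page $a$. Identify each other page with a vertex of its own copy of $K_6$, and forbid all squares. Every cycle through $a$ is a square, so no solution has $|V|$ edges. For each page $z\ne a$, the graph $G-\{a,p,z,q\}$ is covered by disjoint cycles of lengths five and six. Hence $\nu=|V|-1$, and all sets $\{a,p,z,q\}$ are critical.

The graph is loose, as one sees by adding a Hamilton path of such a square, or by continuing the path $qapz$ through the copy of $K_6$ at $z$. By Lemmas 8(i) and 10, the whole $K_{2,n}$ is one piece. So the edges and squares of the bipartite theory do not suffice in general.
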